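\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\Large Solving Generalized von Neumann Poker Exactly Is\\
EXPTIME-Complete with Sealed Bids and\\[3pt]
Undecidable with a Community Card}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the cost of solving exactly two generalizations of the
continuous poker models of von Neumann and Morgenstern. In the first,
two players are dealt independent uniform numbers, each makes one
sealed bid, and the higher hand wins a stake read from an arbitrary
$m\times n$ table of integers written in binary. We solve this game
in time $2^{O(m+n)}$, up to a polynomial factor, and prove that the
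exponential cannot be avoided. Deciding whether the game is fair is
EXPTIME-complete, and finding its value to a prescribed number of
digits is PSPACE-complete. The second game keeps the original
check-or-bet rules, but hands have suits, and a community card dealt
after the betting determines their ranking. For one specially designed
set of cards, whose probabilities are the input, it is undecidable
whether always checking is optimal.
\end{abstract}

\section{Introduction}

Poker models in which a hand is a random number in $[0,1]$ are as old
as game theory. Von Neumann and Morgenstern (vN\&M) \cite{NM} solved
two of them: a symmetric game with simultaneous bids, and an
asymmetric game in which one player checks or bets and the other folds
or calls. Many variants have since been solved
\cite{BB,KR,CA,FFG,KTZ,Sp}. The usual procedure is to guess the order
in which actions are used as the hand improves, and then to find the
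thresholds from indifference equations. Ganzfried and Sandholm
\cite{GS} automate the calculation when candidate orders are supplied.

Exact solutions are also used to test game solving software.
Schulze \cite{S} checks an extensive-form Fictitious Play (FP)
algorithm against the solution of a continuous game with a bet and a
raise. He proposes generalizations of the vN\&M models as a family of
benchmarks, and observes that their continuous versions are easier to
solve exactly than their discrete ones. This raises the question of
how far exact solvability extends. Finite two-player, zero-sum games
with perfect recall can be solved in polynomial time \cite{KMS}, and
one might expect a single real number of private information to add
little difficulty.

We show that it can add a great deal. Suppose each player looks at a
uniform hand and makes one sealed bid. If the bids are
$i\in\{1,\dots,m\}$ and $j\in\{1,\dots,n\}$, the higher hand wins
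$S_{ij}$. The table $S$ is arbitrary, and its entries are written in
binary. We prove the following.
\begin{itemize}
\item The game has a rational value, and it can be solved exactly in
time $2^{O(m+n)}$ times a polynomial in the length of the input
(Theorem \ref{solve}).
\item Deciding whether the value is zero is EXPTIME-complete. It is
also EXPTIME-complete to tell whether a player should use only the
even-numbered bids or only the odd-numbered ones, even when $S$ is
symmetric. For general tables, the exponent $O(m+n)$ is optimal. No
unproved complexity assumption is needed (Theorem \ref{main}).
\item Approximating the value to within $\epsilon$, with $\epsilon$
written in binary, is PSPACE-complete (Theorem \ref{digits}).
\end{itemize}
The first result depends on the hands having a fixed ranking. When
hands have suits and a community card can rerank them, even the
betting rules of vN\&M's asymmetric game lead to an undecidable
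problem (Theorem \ref{undec}). All of these lower bounds concern exact
or high-precision solutions, and they use specially built tables or
rankings.

The closest hardness result we know of is due to Feigenbaum, Koller
and Shor \cite{FKS}, who show that zero-sum matrix games are
EXPTIME-complete when an exponentially large matrix is described by a
circuit. Our sealed-bid game has no such description. Its table is
written out in full, and the hands interact only through one
comparison. The exponentially many steps of a computation are laid out
along the interval of hands by optimal play itself.

There is also a close connection with separated continuous linear
programs. For the data considered below, these have piecewise constant
optimal solutions \cite{P} and an exact simplex-type algorithm under
nondegeneracy assumptions \cite{W}. Fleischer and Sethuraman \cite{FS}
point out that solutions of polynomial size were not known to exist
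for the fluid network problems they study. Our construction shows that
general programs of this type are EXPTIME-hard and can require
exponentially many pieces (Theorem \ref{sclp}).

Section 2 defines the games. Section 3 solves the sealed-bid game by
viewing its equilibria as FP processes. Section 4 explains how linear
inequalities can be made to compute, and section 5 uses this to prove
the lower bounds for sealed bids. Section 6 treats the community card,
and section 7 is a summary.

\section{Games}

Both games have two players and are zero-sum. A {\em behavior
strategy} is a measurable map from a player's hands to distributions
over a finite set of actions. The strategy sets are convex and weakly
compact in $L^2$, and the expected payoff is affine and weakly
continuous in each strategy separately. By the minimax theorem
\cite{Si}, each game has a value and both players have optimal
strategies.

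Throughout, inequalities between vectors hold entrywise, $\one$ is a
vector of ones, and a scalar added to a vector is added to each entry.

\subsection{The sealed-bid game}

\begin{definition}
Let $F$ and $S$ be rational $m\times n$ matrices. In the {\em
sealed-bid game}, the players are dealt independent uniform hands
$x,y\in[0,1]$ and simultaneously choose bids $i$ and $j$. Player 2
then pays player 1
$$
F_{ij}+S_{ij}\sgn(x-y).
$$
If $F=0$ and the entries of $S$ are positive integers, we call $S$ a
{\em table of stakes}. Whenever $F=0$, we write $v(S)$ for the value.
\end{definition}

In vN\&M's symmetric game, a player may bid high ($a$), bid low ($b$)
and then see, or bid low and then pass. This is the case
$$
F=\begin{pmatrix}0&0&b\\0&0&0\\-b&0&0\end{pmatrix},\qquad
S=\begin{pmatrix}a&a&0\\a&b&b\\0&b&b\end{pmatrix}.
$$
The benchmark of \cite{S} is a $5\times9$ example, in which plans such
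as check-raise serve as bids. Our algorithms allow any $F$, while our
lower bounds need only tables of stakes.

For strategies $p$ and $q$, let $X(t)=\int_0^tp$ and $Y(t)=\int_0^tq$.
The vectors of action-utilities are
\begin{align}
U^1(x)&=FY(1)+S\bigl(2Y(x)-Y(1)\bigr),\label{U1}\\
U^2(y)&=-F^\top X(1)+S^\top\bigl(2X(y)-X(1)\bigr).\label{U2}
\end{align}
Let $V^1(x)$ and $V^2(y)$ be their largest entries. The value of the
game is $\min_q\int_0^1V^1$.

We will use three elementary facts about games with $F=0$. First,
adding a constant to every entry of $S$ changes no expected payoff.
Thus any rational $S$ becomes a table of stakes after scaling and
shifting. Second, exchanging the players gives $v(S^\top)=-v(S)$.
Third, two games can be played at once with the same hands, using the
table
$$
(S\oplus S')_{(i,i'),(j,j')}=S_{ij}+S'_{i'j'}.
$$
The maximum defining $V^1$ then splits into two terms. Hence
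$v(S\oplus S')=v(S)+v(S')$, and a strategy of player 2 is optimal
exactly when both of its marginals are.

\subsection{The asymmetric game with a community card}

\begin{definition}
In the {\em community-card game}, a hand consists of a {\em suit},
drawn from a finite distribution that may depend on the player, and a
uniform {\em rank} in $[0,1]$. Each player antes 1. Player 1 checks or
bets 1, and player 2 answers a bet by folding or calling. Unless player
2 folds, one of finitely many {\em cards} is then drawn, with given
rational probabilities, and the stronger hand takes the pot. The card
specifies, for each player and suit, the strength of the hand as an
affine function of its rank. All draws are independent, and ties split
the pot.
\end{definition}

With one suit, and one card that makes strength equal to rank, this is
vN\&M's asymmetric game with equal ante and bet.

\section{Solution of the Sealed-Bid Game}

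Equations (\ref{U1}--\ref{U2}) have a dynamic reading. Regard the hand
$t$ as time. In equilibrium, each player best responds at time $t$ to
the opponent's accumulated play, up to a fixed vector of offsets, and
both players use the same matrix $S$. An equilibrium of the zero-sum
poker game is therefore a continuous-time FP process in a game of {\em
identical interests}. The next theorem says that the common payoff
never decreases along this process. It is related to the improvement
principle of Monderer and Sela \cite{MS}, and to the monotonicity used
by Weiss \cite{W} for continuous linear programs.

\begin{definition}
A number $s$ is a {\em level} if there are sets $I$ of rows and $I'$
of columns, and probability vectors $p$ and $q$ supported in them,
such that $(Sq)_i=s$ for all $i\in I$ and $(S^\top p)_j=s$ for all
$j\in I'$.
\end{definition}

If $(p,q,s)$ and $(p',q',s')$ belong to the same pair $(I,I')$, then
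$s=p^\top Sq'=s'$. There are thus at most $2^{m+n}$ levels. Each is
rational and is found by solving a linear program of polynomial size.
We list them as $s_1<\dots<s_M$.

\begin{theorem}\label{convex}
If $q$ is optimal, then $V^1$ is convex and piecewise linear, with
slopes in $\{2s_1,\dots,2s_M\}$.
\end{theorem}

\begin{proof}
Let $p$ be optimal for player 1. For almost every $t$, the Lipschitz
functions $V^1$ and $V^2$ are differentiable, $X'=p$, $Y'=q$, and both
players use only bids of maximal utility. Fix such a $t\in(0,1)$. If
$p_i(t)>0$, the nonnegative function $V^1-U^1_i$ vanishes at $t$, so
$(V^1)'(t)=2(Sq(t))_i$. Similarly, $(V^2)'(t)=2(S^\top p(t))_j$ if
$q_j(t)>0$. Averaging gives
$$
(V^1)'(t)=2p(t)^\top Sq(t)=(V^2)'(t),
$$
and this number is twice a level. In particular, $V^1-V^2$ is
constant.

Now fix $a<b$. Hand $a$ can imitate hand $x$, and hand $b$ can imitate
hand $y$. For almost all $x,y\in(a,b)$, this gives
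\begin{align*}
V^1(x)-V^1(a)&\le2\int_a^xp(x)^\top Sq(y')\,dy',\\
V^2(b)-V^2(y)&\ge2\int_y^bp(x')^\top Sq(y)\,dx'.
\end{align*}
The two right-hand sides have the same integral over $(a,b)$. Since
$V^1-V^2$ is constant, it follows that
\begin{equation}\label{HH}
\frac1{b-a}\int_a^bV^1\le\frac{V^1(a)+V^1(b)}2.
\end{equation}
If $V^1$ rose above one of its chords, then (\ref{HH}) would fail on a
maximal interval where it did so. Hence $V^1$ is convex. Its
derivative takes finitely many values, so it is piecewise linear.
\end{proof}

The order of the slopes is now known in advance, and nothing has to be
guessed.

\begin{theorem}\label{solve}
Every sealed-bid game has a rational value, and each player has an
optimal strategy that is a rational step function with at most
$2^{m+n}$ steps. These can be computed in time $2^{O(m+n)}$ times a
polynomial in the length of the input.
\end{theorem}

\begin{proof}
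Take as unknowns vectors $0=Y_0\le Y_1\le\dots\le Y_M$ in
$\mathbb{R}^n$ and numbers $V_0,\dots,V_M$. Write $t_l=\one\cdot Y_l$,
and impose $t_M=1$ and
\begin{align*}
V_l-V_{l-1}&=2s_l(t_l-t_{l-1}),&&1\le l\le M,\\
FY_M+S(2Y_l-Y_M)&\le V_l\one,&&0\le l\le M.
\end{align*}
Subject to these linear constraints, minimize
\begin{equation}\label{QP}
V_0+s_1+\sum_{l=1}^{M-1}(s_{l+1}-s_l)(1-t_l)^2.
\end{equation}
This is the integral of the piecewise linear function through the
points $(t_l,V_l)$.

A feasible point defines the strategy
$q=(Y_l-Y_{l-1})/(t_l-t_{l-1})$ on each nonempty interval
$(t_{l-1},t_l)$. Since $U^1$ is affine on these intervals, $q$ holds
player 1 to at most (\ref{QP}). Conversely, by Theorem \ref{convex},
an optimal strategy gives a feasible point at which (\ref{QP}) equals
the value. The minimum is therefore the value, and every minimizer
gives an optimal strategy.

The function (\ref{QP}) is convex. A rational convex quadratic program
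with a finite minimum has a rational minimizer, which can be found in
time polynomial in the size of the program \cite{KTK}. Exchanging the
players completes the proof.
\end{proof}

\section{Computing with Linear Inequalities}

We need two tools. The first evaluates a small circuit by minimizing a
convex function. The second describes a long computation by repeating
one set of linear inequalities.

\subsection{Circuits}

\begin{definition}
A {\em circuit} is a list of gates $u_j=\min(L_j,L_j')$,
$1\le j\le J$, where $L_j$ and $L_j'$ are rational affine functions of
some real inputs and of $u_1,\dots,u_{j-1}$. Its outputs are rational
affine functions of the inputs and gates.
\end{definition}

The use of linear programs to evaluate circuits goes back to Dobkin,
Lipton and Reiss \cite{DLR}. We need a version with real inputs and an
error bound. Let the integer $C\ge1$ bound the absolute values of all
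coefficients in the gates, and put $\omega_j=(4C+1)^{-j}$. Treating
$u\in\mathbb{R}^J$ as a free variable, define
\begin{equation}\label{G0}
\Gamma_0=-\sum_j\omega_ju_j+\max_j\max\{0,\;u_j-L_j,\;u_j-L_j'\}.
\end{equation}

\begin{theorem}\label{circuit}
Fix the inputs, and let $u^*$ be the true values of the gates. Then,
for every $u$,
$$
\Gamma_0(u)\ge\Gamma_0(u^*)+\frac12\sum_j\omega_j|u_j-u_j^*|.
$$
\end{theorem}

\begin{proof}
Let $\rho$ be the maximum in (\ref{G0}), and let $e=u-u^*$. Then
$\max(e_j,0)\le\rho+C\sum_{l<j}|e_l|$. Using
$e_j=2\max(e_j,0)-|e_j|$ and $\sum_{j>l}\omega_j\le\omega_l/(4C)$, we
obtain
$$
\sum_j\omega_je_j\le\frac{\rho}{2C}-\frac12\sum_l\omega_l|e_l|.
$$
The result follows because
$\Gamma_0(u)-\Gamma_0(u^*)=\rho-\sum_j\omega_je_j$.
\end{proof}

\subsection{Turing machines}

We rely on the simulation of Turing machines by recurrent neural
networks \cite{SS}, in the following form.

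\begin{theorem}[Siegelmann and Sontag]\label{SS}
For every multitape Turing machine there are a rational matrix $W$, a
rational linear form $\phi$ and a constant $R$ with the following
property. From an input of length $\ell$, one can compute in polynomial
time a rational vector $\xi^\circ$ whose orbit
\begin{equation}\label{orbit}
\xi_0=\xi^\circ,\qquad\xi_k=\max(W\xi_{k-1},0)
\end{equation}
has entries in $[0,R]$. If the machine never halts, then
$\phi(\xi_k)=-1$ for all $k$. If it halts within $t$ steps, then
$\phi(\xi_k)=1$ for all $k\ge R(t+\ell+1)$.
\end{theorem}

The networks in \cite{SS} use the activation
$\max(s,0)-\max(s-1,0)$ and have a neuron that signals halting. To get
the form above, keep the two maxima as separate coordinates, and add a
coordinate that is always 1 and a neuron that remembers the signal.

The recursion (\ref{orbit}) is not a convex constraint. We enforce it
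by carrying along a dual solution and a discounted running total. Fix
a rational $\theta\in(0,\frac12]$ such that
$\theta\|W^\top\beta\|_\infty\le\frac14\|\beta\|_\infty$ for all
$\beta$. For vectors $\xi_k,\beta_k$ and numbers $\eta_k$, consider
the conditions
\begin{equation}\label{step}
\begin{gathered}
\xi_k\ge0,\qquad\xi_k\ge W\xi_{k-1},\\
0\le\beta_{k-1}\le\one+\theta W^\top\beta_k,\qquad
\eta_{k-1}=\one\cdot\xi_k+\theta\eta_k,
\end{gathered}
\end{equation}
together with
\begin{equation}\label{start}
\xi_0=\xi^\circ,\qquad\eta_0=\beta_0\cdot W\xi^\circ.
\end{equation}
Since $\xi^\circ$ is given, all of these are linear.

\begin{theorem}\label{run}
Impose (\ref{start}), and impose (\ref{step}) either for $1\le k\le T$
with $\beta_T=0$ and $\eta_T=0$, or for all $k\ge1$ with the sequences
required to be bounded. In both cases, every solution satisfies
(\ref{orbit}), and there is a solution whose entries are bounded by a
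constant depending only on the machine.
\end{theorem}

\begin{proof}
Put $\alpha_{k-1}=\one+\theta W^\top\beta_k-\beta_{k-1}$ and
\begin{align*}
g_k&=\alpha_{k-1}\cdot\xi_k+\beta_{k-1}\cdot(\xi_k-W\xi_{k-1})\\
&=\one\cdot\xi_k+\theta\beta_k\cdot W\xi_k-\beta_{k-1}\cdot W\xi_{k-1}.
\end{align*}
In either case the discounted sum telescopes:
\begin{equation}\label{gap}
\sum_{k\ge1}\theta^{k-1}g_k=\eta_0-\beta_0\cdot W\xi_0.
\end{equation}
For a solution, the right side is zero. Every product in the first
expression for $g_k$ is nonnegative, so all of them vanish. Moreover,
$b=\sup_k\|\beta_k\|_\infty$ satisfies $b\le1+b/4$. Thus $b\le4/3$ and
$\alpha_{k-1}+\beta_{k-1}\ge\frac23\one$. In each coordinate, one of
the two lower bounds on $\xi_k$ must then be attained, which is
(\ref{orbit}).

Conversely, let $\xi_k$ be the orbit. Require $\beta_{k-1}$ to equal
$\one+\theta W^\top\beta_k$ in the coordinates where $\xi_k$ is
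positive, and zero in the others. This determines a sequence with
entries in $[0,2]$, by backward induction in the finite case and by the
contraction principle in the infinite case. Put
$\eta_{k-1}=\sum_{l\ge k}\theta^{l-k}\one\cdot\xi_l$. Then
(\ref{step}) holds and every $g_k$ is zero, so (\ref{gap}) gives
(\ref{start}).
\end{proof}

\section{Complexity of the Sealed-Bid Game}

We first rewrite the choice of a strategy as the choice of a path. We
then force optimal paths to solve an exponentially long system of
inequalities. Finally, we apply this to the systems of section 4 and
to a second system that tolerates errors.

\subsection{Strategies as paths}

Let $a_1,\dots,a_m$ and $b_1,\dots,b_n$ be rational vectors of the same
dimension, and take $F=0$ and $S_{ij}=a_i\cdot b_j$. Label a hand $y$ by
$\tau=2y-1\in[-1,1]$. A strategy $q$ defines the path
$$
z(\tau)=\sum_j\bigl(2Y_j(y)-Y_j(1)\bigr)b_j,
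$$
which has velocity $z'=\sum_jq_jb_j$. It therefore satisfies
\begin{equation}\label{adm}
z'\in\operatorname{conv}\{b_1,\dots,b_n\}\ \text{ a.e.},\qquad z(-1)=-z(1).
\end{equation}
Call a Lipschitz path satisfying (\ref{adm}) {\em admissible}. Every
admissible path comes from a strategy. Indeed, a triangulation of the
convex hull expresses $z'$ measurably as a mixture of the $b_j$, and the
endpoint condition determines $z$ from $z'$. By (\ref{U1}),
\begin{equation}\label{path}
2v(S)=\min_{z\text{ admissible}}\int_{-1}^1\Gamma(z(\tau))\,d\tau,
\qquad\Gamma(z)=\max_ia_i\cdot z.
\end{equation}
To specify a game, it is thus enough to give a finite set of
velocities and a maximum of linear forms.

\subsection{Embedding a chain of inequalities}

\begin{definition}
A {\em chain} consists of an integer $N\ge1$ written in unary, rational
$d'\times d$ matrices $A$ and $B$, and a circuit with one input $k$ and
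output $c(k)\in\mathbb{R}^{d'}$. Put $T=2^N$. A {\em $\delta$-solution}
is a sequence $w_0,\dots,w_T\in\mathbb{R}^d$ with
\begin{equation}\label{chain}
Aw_{k-1}+Bw_k\le c(k)+\delta,\qquad1\le k\le T.
\end{equation}
A {\em solution} is a $0$-solution. It is {\em small} if all of its
entries lie in $[-1,1]$, and its {\em flag} is the first entry of $w_0$.
\end{definition}

The complexity of problems specified by repeating one block of
constraints was studied by Orlin \cite{O}. Here the repetition has to
be produced by the game. We call a constant {\em moderate} if it is a
positive integer computable from the chain in polynomial time, so that
it has polynomially many digits. By induction on the gates, a circuit
computable from the chain in polynomial time has a moderate Lipschitz
constant.

\begin{theorem}\label{embed}
From a chain one can compute, in polynomial time, tables of stakes $S$
and $S^\circ$ and a moderate constant $Q\ge12$, such that
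$\Delta=v(S)-v(S^\circ)$ is nonnegative and the following hold.
\begin{enumerate}
\item[(a)] If the chain has a small solution, then $\Delta=0$.
\item[(b)] If $\Delta\le1/144$, then the chain has a
$Q\sqrt\Delta$-solution.
\item[(c)] If $\Delta=0$, then each optimal strategy of player 2 in $S$
determines a solution of the chain. The strategy makes an
even-numbered bid with total probability $(1+\text{flag})/2$. If it is
a step function, it has at least $T$ steps.
\end{enumerate}
When $d$ and $d'$ are fixed and $c$ is affine, $S$ has $O(N)$ rows and
columns.
\end{theorem}

\begin{proof}
We construct rational tables. Multiplying both by a common denominator
and adding a constant turns them into tables of stakes. This multiplies
$\Delta$ by a positive integer, which preserves (a)--(c). The moderate
constants $E,D,\Lambda,\Lambda',K$ are chosen below, in that order.

\medskip\noindent{\em The velocities.}
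The path has coordinates
$$
z=(\tau,h,f,u,w,r^0,r^1).
$$
The scalar $h$ will supply the constant terms that linear forms lack,
and the scalar $f$ will report the flag. The vector $u$ holds the gates
of a clock, $w\in\mathbb{R}^d$ holds the current term of the chain, and
$r^0,r^1\in\mathbb{R}^{d'}$ carry information from one term to the next.

Player 2 has one bid for each velocity of the following kind. The
$\tau$-component is 1, and the $h$- and $f$-components are each $\pm1$.
Exactly one other component is nonzero. It is $\pm K$ if it belongs to
$u$ or $w$, and $+K$ if it belongs to $r^0$ or $r^1$. We give the even
numbers to the bids whose $h$- and $f$-components agree. The first
coordinate of an admissible path is then $\tau$ itself, and the
remaining velocity constraints are
\begin{equation}\label{vel}
|h'|,|f'|\le1,\qquad\|(u,w,r^0,r^1)'\|_1\le K,\qquad(r^0)',(r^1)'\ge0.
\end{equation}

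\medskip\noindent{\em The clock.}
The first gate is $u_1=\min(\tau,-\tau)$. It is followed by
\begin{equation}\label{clock}
\zeta_0=\min(4|\tau|,1),\qquad
\zeta_l=\min(2\zeta_{l-1},\,2-2\zeta_{l-1}),\quad1\le l\le N,
\end{equation}
and by the gates of $c$ with input $\kappa=4T|\tau|$. Repeated folding
of this kind underlies the examples of Klee and Minty \cite{KM} and
Murty \cite{Mu}. Define also
\begin{equation}\label{slack}
\begin{aligned}
\sigma_0&=\zeta_N+(4|\tau|-\zeta_0)+(|\tau|-\tau),\\
\sigma_1&=1-\zeta_N+(4|\tau|-\zeta_0)+(|\tau|-\tau).
\end{aligned}
\end{equation}
In these gates, in (\ref{slack}), and in (\ref{pen}) below, we read
$|\tau|$ as $-u_1$ and each constant term $a$ as $a(h-u_1)$. All of the
affine expressions then become linear forms in $z$. The gates form a
circuit with inputs $(\tau,h)$, whose true values $u^*(\tau,h)$ are even
in $\tau$. Let $\Gamma_0(\tau,h,u)$ be the function (\ref{G0}) for this
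circuit.

Put $h_*(\tau)=1-|\tau|$. We say that the clock is {\em correct} at
$\tau$ if $h=h_*$ and $u=u^*(\tau,h_*)$ there. In that case $h-u_1=1$,
all expressions have their literal meaning, and $\zeta_N$ is the
distance from $T\zeta_0$ to the even integers. Let
$$
\tau_k=\frac{k}{4T},\qquad0\le k\le T.
$$
With a correct clock, $\sigma_\nu$ vanishes at the points $\tau_k$ with
$k\equiv\nu\pmod2$, and it is everywhere at least the distance to this
set of points. Indeed, it is $4T$ times that distance on $[0,\frac14]$,
it is $4\tau-1+\nu$ for $\tau>\frac14$, and
$\sigma_\nu(-\tau)=\sigma_\nu(\tau)+2\tau$ for $\tau>0$.

\medskip\noindent{\em The payoffs.}
Write $w^{(1)}$ for the first entry of $w$. Let $P(z)$ be the maximum of
zero and all entries of
\begin{equation}\label{pen}
\begin{gathered}
Aw+E\kappa-r^\nu-D\sigma_\nu,\\
r^{1-\nu}+Bw-c(\kappa)-E(\kappa-1)-D\sigma_\nu,\\
\pm(f-w^{(1)})-D|\tau|,
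\end{gathered}
\end{equation}
for $\nu=0,1$. The table $S$ is defined by
$$
\Gamma=\max\{\Gamma_0+P,\;\Lambda(\tau-h),\;\Lambda(-\tau-h)\}-\Lambda'h.
$$
The table $S^\circ$ is defined by the same expression without $P$, which
we call $\Gamma^\circ$. Since $\Gamma\ge\Gamma^\circ$, we have
$\Delta\ge0$. If there are $J$ gates in all, then $S$ has
$(2J+1)(4d'+3)+2$ rows and $8(J+d+d')$ columns. When $c$ is affine,
$J=N+2$.

\medskip\noindent{\em Reference paths and constants.}
Choose $E$ to bound every entry of $|Aw|+|B\tilde w|+|c(k)|$, for
$w,\tilde w\in[-1,1]^d$ and $0\le k\le T$. Given a small solution, define
a {\em reference path} as follows. Take
$$
h=h_*,\qquad u=\min(1,4h_*)\,u^*(\tau,h_*),\qquad f=w_0^{(1)}h_*.
$$
The clock is then correct for $|\tau|\le\frac34$. For
$k\equiv\nu\pmod2$, put
\begin{gather*}
w(\tau_k)=w_k,\qquad r^\nu(\tau_k)=Aw_k+Ek,\\
r^{1-\nu}(\tau_k)=c(k)-Bw_k+E(k-1).
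\end{gather*}
Put $w(\pm1)=0$ and $r^0(\pm1)=r^1(\pm1)=\pm E(T+1)\one$, and
interpolate linearly. Each register is nondecreasing: from
$\tau_{k-1}$ to $\tau_k$, this follows from (\ref{chain}) for one
register and from the choice of $E$ for the other. Also $z(-1)=-z(1)$.

The size and speed of a reference path have moderate bounds that do not
depend on the solution. If the terms containing $D$ are omitted, each
entry of (\ref{pen}) has a moderate Lipschitz constant along the path.
The entries in the first two lines then vanish at the $\tau_k$ with
$k\equiv\nu$, and those in the third line vanish at $\tau=0$. Let $D$
exceed these Lipschitz constants. Then $P=0$ on a reference path for
$|\tau|\le\frac34$.

Let $\gamma_0(\tau,h)=\Gamma_0(\tau,h,u^*(\tau,h))$. Choose $\Lambda$ so
that $\Lambda/4$ bounds $|\gamma_0|$ on $[-1,1]^2$, and also bounds
$|\Gamma_0|+P$ at all points obeying the size bound for reference paths.
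Let $\Lambda'$ exceed the Lipschitz constant of $\gamma_0$ in $h$ by at
least 1. Let $K$ exceed the $\ell_1$ speed bound, so that reference paths
are admissible. None of these choices requires a solution to be known,
or to exist.

\medskip\noindent{\em A lower bound for every path.}
By Theorem \ref{circuit},
$$
\gamma(\tau,h):=\min_u\Gamma^\circ
=\max\{\gamma_0(\tau,h),\,\Lambda(|\tau|-h)\}-\Lambda'h.
$$
This function is convex, since it is a partial minimum of a convex
function. It is even in $\tau$, and it decreases in $h$ at rate at least
1. All integrals below are over $[-1,1]$. Put
$\Omega=\int\gamma(\tau,h_*)$.

For an admissible path, $\bar h(\tau)=\frac12(h(\tau)+h(-\tau))$ is
1-Lipschitz and vanishes at $\pm1$. Hence $\bar h\le h_*$, and
$$
\int\gamma(\tau,h)\ge\int\gamma(\tau,\bar h)
\ge\Omega+\int(h_*-\bar h)=\Omega+\int(h_*-h).
$$
Integration by parts shows that the last integral is
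$\int|\tau|\,|h'-h_*'|$. Consequently,
\begin{equation}\label{lower}
\int\Gamma(z)-\Omega\ge\int|\tau|\,|h'-h_*'|+\int g,
\qquad g:=\Gamma(z)-\gamma(\tau,h)\ge0.
\end{equation}
The same holds with $\Gamma^\circ$ in place of $\Gamma$.

\medskip\noindent{\em Proof of (a).}
On a reference path, $\Gamma=\gamma(\tau,h_*)$ everywhere. For
$|\tau|\le\frac34$, this holds because the clock is correct and $P=0$.
For $|\tau|\ge\frac34$, the term $\Lambda(|\tau|-h_*)\ge\Lambda/2$ attains
both maxima. Thus $2v(S)=\Omega$ if a small solution exists. Taking the
same $h$ and $u$, with $f,w,r^0,r^1$ equal to zero, shows that
$2v(S^\circ)=\Omega$ in every case.

\medskip\noindent{\em Proof of (b).}
Take an optimal path for $S$. Both integrals on the right of
(\ref{lower}) are at most $2\Delta$. Splitting the first at
$|\tau|=\sqrt\Delta$ gives $\int|h'-h_*'|\le6\sqrt\Delta$. Since $h-h_*$
has opposite values at $\pm1$,
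$$
|h-h_*|\le3\sqrt\Delta\le\tfrac14.
$$
On $[0,\frac14]$ we therefore have $\frac12\le h\le1$ and
$\Lambda(|\tau|-h)\le-\Lambda/4\le\gamma_0$. On this interval,
$$
g=(\Gamma_0-\gamma_0)+P.
$$
By (\ref{vel}), $g$ has a moderate Lipschitz constant. Averaging it over
an interval of radius $\sqrt\Delta$ shows that, on $[0,\frac14]$, it is at
most a moderate multiple of $\sqrt\Delta$. (If $\Delta=0$, use
continuity.) The same is then true of $P$. By Theorem \ref{circuit}, it
is true of $|u-u^*(\tau,h)|$, and hence of $|u-u^*(\tau,h_*)|$.

Put $w_k=w(\tau_k)$, and let $k-1\equiv\nu\pmod2$. Apply the first line of
(\ref{pen}) at $\tau_{k-1}$. Apply the second at $\tau_k$, with $1-\nu$ in
place of $\nu$. Up to a moderate multiple of $\sqrt\Delta$, these give
$$
Aw_{k-1}+E(k-1)\le r^\nu(\tau_{k-1})\le r^\nu(\tau_k)
\le c(k)-Bw_k+E(k-1).
$$
This proves (b).

\medskip\noindent{\em Proof of (c).}
If $\Delta=0$, the argument just given applies without error to every
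optimal path. Thus $h=h_*$, the clock is correct on $[0,\frac14]$, and
$(w_k)$ is a solution. The last line of (\ref{pen}) shows that $f(0)$ is
its flag. Since $h'=-\sgn\tau$ is an extreme point of $[-1,1]$, almost
every hand uses only bids with this $h$-component. The probability of an
even bid minus that of an odd bid is therefore
$$
-\frac12\int\sgn(\tau)f'(\tau)\,d\tau=f(0).
$$
Finally, the coordinate $\zeta_N$ has $T$ linear pieces on $[0,\frac14]$,
while $z$ is affine wherever the strategy is constant.
\end{proof}

\subsection{Exact solutions}

\begin{theorem}\label{main}
For a table of stakes written in binary, both of the following problems
are EXPTIME-complete:
\begin{enumerate}
\item[(i)] Is the value zero?
\item[(ii)] Does player 2 have an optimal strategy that uses only
even-numbered bids?
\end{enumerate}
Problem (ii) remains hard for symmetric tables, even under the promise
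that either all optimal strategies bid even almost surely or all bid odd
almost surely.

For general $m\times n$ tables, there is a constant $c_0>0$ such that no
deterministic Turing machine decides (ii) in time $2^{c_0(m+n)}$ times a
polynomial in the length of the input. There are also tables with $O(N)$
rows and columns in which every optimal step function of player 2 has at
least $2^N$ steps.
\end{theorem}

\begin{proof}
Both problems are in EXPTIME by Theorem \ref{solve}. For (ii), compare
the value with that of the table restricted to its even columns.

Take a language in EXPTIME, and a machine that halts in exponential time
on its members and runs forever on other inputs. For an input of length
$\ell$, choose $N$ polynomial in $\ell$ so that, in Theorem \ref{SS} with
$T=2^N$, we have $\phi(\xi_T)=1$ for members and $\phi(\xi_T)=-1$
otherwise.

Let $w_k=(\varphi_k,\xi_k,\beta_k,\eta_k)$. Impose the finite system of
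Theorem \ref{run}, together with $\varphi_{k-1}=\varphi_k$ and
$\varphi_T=\phi(\xi_T)$. Rescale the coordinates other than $\varphi$ so
that the solution supplied by that theorem is small. To put this in the
form (\ref{chain}), write each equation as two inequalities. Impose each
condition on $w_0$ on every $w_{k-1}$, with $R'(k-1)$ added to its right
side. Likewise, impose each condition on $w_T$ on every $w_k$, with
$R'(T-k)$ added. For a large enough constant $R'$, the additional
inequalities hold throughout $[-1,1]^d$.

We obtain a chain with fixed $d$ and $d'$ and with affine $c$. It has a
small solution, and every solution has flag $1$ for a member and $-1$ for
a nonmember. Theorem \ref{embed}(a,c) now proves that (ii) is hard, with
the stated promise. It also gives the claim about steps.

The table $S\oplus S^\top$ becomes symmetric when the bids of both
players are written as pairs $(i,j)$, since its entries are then
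$S_{ij'}+S_{i'j}$. Number the pairs so that $(i,j)$ has the parity of $j$.
The $j$-marginal of an optimal strategy is optimal in $S$, so the promise
and the answer are preserved.

For (i), add the inequalities $\varphi_k\ge1$ to the chain. It now has a
small solution for members and no solution for nonmembers. By Theorem
\ref{embed}(a,c), the value $\Delta$ of $S\oplus(S^\circ)^\top$ is zero
exactly for members.

Finally, the time hierarchy theorem \cite{AB} gives a language decidable
in time $O(4^\ell)$ but not in time $O(2^\ell)$. For this language we may
take $N=2\ell+O(1)$, so the reduction to (ii) has $m+n\le C_0\ell$ for a
constant $C_0$. Any positive $c_0<1/C_0$ has the required property.
\end{proof}

Perturbing the game as in \cite{S}, so that each bid has probability at
least $\epsilon$, does not remove the difficulty. Suppose $\epsilon$ is
rational and less than $1/\max(m,n)$. The perturbed game with table $S'$
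is equivalent to the unperturbed game with table $G_mS'G_n$, where
$G_k=(1-k\epsilon)I+\epsilon\one\one^\top$ is invertible. Up to scaling
and shifting, every table arises in this way.

\subsection{Approximate values}

Let $\mu$ bound the absolute values of the entries of $F$ and $S$.
Averaging a strategy over $H$ equal intervals of hands changes
(\ref{U1}--\ref{U2}) by $O(\mu/H)$. The discrete game with $H$ hands
therefore gives the value to within $\epsilon$ in time polynomial in
$\mu/\epsilon$ and the length of the input. To see whether the dependence
on $\epsilon$ could be polynomial in $\log(1/\epsilon)$, we use a result
of Cai and Furst \cite{CF}, which builds on Barrington's theorem
\cite{Ba}.

\begin{theorem}[Cai and Furst]\label{CF}
For every language in PSPACE there are maps $\pi_1,\dots,\pi_T$ of
$\{1,\dots,5\}$ to itself, depending on the input, such that the input is
a member exactly when $\pi_T\circ\dots\circ\pi_1(1)=1$. Here $T=2^N$, $N$
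is a polynomial in the length of the input, and $\pi_k$ is computable in
polynomial time from the input and $k$.
\end{theorem}

\begin{theorem}\label{digits}
Given a sealed-bid game with value $v$, and rational numbers $v_0$ and
$\epsilon>0$, all data being written in binary, it is PSPACE-complete to
distinguish $v\le v_0$ from $v\ge v_0+\epsilon$. The problem remains hard
for tables of stakes with $v_0=0$.
\end{theorem}

\begin{proof}
For hardness, take the maps of Theorem \ref{CF}. Let $c_{ij}(k)$ be $0$ if
$\pi_k(i)=j$ and $1$ otherwise. A circuit of polynomial size computes
these numbers at the integers $1\le k\le T$. To see this, note that the
digit of weight $2^l$ of an integer $0\le a<2^{l+1}$ is
$\min(1,\max(0,a-2^l+1))$. We can thus extract the digits of $k-1$, and
then evaluate a Boolean circuit using $\min$ and $x\mapsto1-x$.

Consider the chain in $\mathbb{R}^5$ given by
$$
w_{k-1}^{(i)}-w_k^{(j)}\le c_{ij}(k),\qquad
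-w_{k-1}^{(1)}\le k-2,\qquad w_k^{(1)}\le T-k.
$$
Follow a token that starts at $1$ and moves by $\pi_1,\pi_2,\dots$. If it
does not end at $1$, the indicator vectors of its positions form a small
solution, and $\Delta=0$. Suppose it ends at $1$. In a $\delta$-solution,
the entry at the token's position starts at $1-\delta$ or more, loses at
most $\delta$ per step, and ends at $\delta$ or less. Hence
$\delta\ge1/(T+2)$, and Theorem \ref{embed}(b) gives
$\Delta\ge(Q(T+2))^{-2}$. We take this number as $\epsilon$ and use the
table $S\oplus(S^\circ)^\top$.

For membership, divide the hands into $H$ equal intervals. For any
strategy, the sum $H^{-1}\sum_{k=1}^HV^1(k/H)$ is within $O(\mu/H)$ of
$\int V^1$. Given an optimal $Y$, assign to the $k$th interval a bid $j$
that has so far been assigned fewer than $HY_j(k/H)$ times. After each
step, the differences between these targets and the counts exceed $-1$
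and sum to zero, so their $\ell_1$ norm is at most $2n$. The least value
of the sum over all pure assignments is therefore within $O(n\mu/H)$ of
$v$.

Choose $H$, with polynomially many digits, so that this error is less
than $\epsilon/3$. A nondeterministic machine guesses the final counts,
and then guesses the bids one at a time while storing only the current
counts and the partial sum. It accepts if the final counts are correct
and the sum is at most $v_0+\epsilon/2$. It uses polynomial space, and
nondeterministic polynomial space equals PSPACE by Savitch's theorem
\cite{AB}.
\end{proof}

\subsection{Continuous linear programs}

A {\em separated continuous linear program} with affine data asks for a
measurable control $x(t)\ge0$ that minimizes
$\int_0^1(g_0+g_1t)\cdot x(t)\,dt$ subject to
$$
\int_0^tGx(s)\,ds\le a_0+a_1t,\qquad G'x(t)\le b,\qquad0\le t\le1.
$$

\begin{theorem}\label{sclp}
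For such programs with rational data and bounded controls, it is
EXPTIME-hard to decide whether there is a feasible control whose cost is
at most a given rational number. There are programs with $O(N)$ variables
and constraints that have an optimal control, but none that is a step
function with fewer than $2^N$ steps.
\end{theorem}

\begin{proof}
Use the chain for problem (i) in Theorem \ref{main}, and work on $[-1,1]$.
Constant terms are now available and there is no endpoint condition, so
we drop $h$ and $f$ and leave the constants in the clock unchanged. The
state $(u,w,r^0,r^1)$ starts with $u=u^*(-1)$, $w=0$ and
$r^0=r^1=-E(T+1)\one$. Its velocity is restricted by (\ref{vel}), and the
controls are the weights of the extreme velocities. Impose $u_j\le L_j$
and $u_j\le L_j'$, and require the first two lines of (\ref{pen}) to be
nonpositive. Minimize $-\int\sum_j\omega_ju_j$. After integration by parts
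and a change of time, this has the required form, up to a known constant
in the cost.

By Theorem \ref{circuit}, the cost is at least
$-\int\sum_j\omega_ju_j^*$, with equality only when $u=u^*$ throughout.
This bound is explicit, since the integrals of $u_1$, $\zeta_0$ and the
other $\zeta_l$ are $-1$, $7/4$ and $1/4$. If it is attained, the
registers give a solution of the chain as before. Conversely, given a
small solution, the reference path with the factor $\min(1,4h_*)$ removed
attains the bound, for suitable moderate $D$ and $K$. In that case every
optimal path has $u=u^*$, and so has at least $2^N$ linear pieces.
\end{proof}

\section{Undecidability of the Community-Card Game}

Theorem \ref{convex} limits the number of steps a clock can take when the
ranking is fixed. A card that doubles one player's rank removes this
limit. It links the play at rank $x$ with the play at rank $x/2$, and so
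leaves room for an infinite chain.

\begin{theorem}\label{undec}
There are fixed suit distributions and a fixed finite set of cards for
which the following problem is undecidable: given rational probabilities
for the cards, is always checking optimal for player 1 in the
community-card game?
\end{theorem}

\begin{proof}
Apply the infinite case of Theorem \ref{run} to a universal machine, and
add the inequalities $\phi(\xi_k)\le-1$. We obtain a system
\begin{equation}\label{inf}
A_0w_0\le c_0,\qquad Aw_{k-1}+Bw_k\le c\quad(k\ge1)
\end{equation}
in $\mathbb{R}^d$, with matrices of fixed size, that has a bounded
solution exactly when the machine does not halt on the given input. After
rescaling, we may assume that it then has a solution with entries in
$[-\frac13,\frac13]$.

Player 1 has equally likely suits $i$, one for each row of $A_0$ or $A$.
Player 2 has suits $j=0,\dots,d$, with probabilities $P_0=\frac12$ and
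$P_j=\frac1{2d}$ for $j\ge1$. Denote the two ranks by $x$ and $y$.

For each $i$, $j$ and $\lambda\in\{0,1,2\}$ there is a card
$(i,j,\lambda)$. It gives player 1 strength $x$ in suit $i$ and $-1$
otherwise. It gives player 2 strength $\lambda y$ in suit $j$ and $2$
otherwise. With this card, player 1 wins exactly when the suits are $i$
and $j$ and $x>\lambda y$. There is also a card with which player 1 always
loses. Each card so far has a partner, obtained by negating all strengths.
With one last card, player 1 wins exactly when player 2's suit is not $0$.
Ties have probability zero.

First give the last card probability $\frac12$, and make the others equally
likely. Let $e$ be player 1's probability of winning minus that of losing,
given both hands. Then $e=-\frac12$ against suit $0$, and $e=\frac12$
against the other suits. Now transfer a small amount of probability
$\varepsilon_{ij\lambda}$, of either sign, from the always-losing card to
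each card $(i,j,\lambda)$. For suits $i$ and $j$, this adds
$2\varepsilon_{ij\lambda}$ to $e$ wherever $x>\lambda y$.

Suppose player 2 calls with probability $q_j(y)$. Against this hand, the
gain from betting rather than checking is
$$
(1-q_j)+2q_je-e=1-e+q_j(2e-1).
$$
Let $G_i(x)$ be its average over player 2's hands. The value of the game
exceeds the payoff from always checking by the minimum, over $q$, of the
average of $\max(G_i(x),0)$. This minimum is attained, and $G_i$ is
continuous on $(0,1]$. Always checking is therefore optimal exactly when
some $q$ makes $G_i(x)\le0$ for all $i$ and all $x\in(0,1]$.

Against suit $0$ we have $e\le0$, so setting $q_0=1$ can only decrease the
gains. We do so, and put
$$
z_j(y)=\int_0^y(2q_j-1).
$$
Then $z_0(y)=y$, while $z=(z_1,\dots,z_d)$ ranges over all paths that
start at zero and have 1-Lipschitz coordinates. In $G_i$, the
contributions of the unperturbed values $e=\pm\frac12$ cancel, leaving
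$$
G_i(x)=2\sum_{j=0}^dP_j\bigl(\varepsilon_{ij0}\,z_j(1)
+\varepsilon_{ij1}\,z_j(x)+\varepsilon_{ij2}\,z_j(x/2)\bigr).
$$
Since $z_0(1)=1$ and $z_0(x)=x$, we can choose the
$\varepsilon_{ij\lambda}$ so that the $G_i(x)$ are a common positive
rational multiple of the entries of
\begin{equation}\label{gains}
A_0z(1)-c_0\qquad\text{and}\qquad Az(x)+2Bz(x/2)-cx.
\end{equation}
We take the multiple small enough that all card probabilities remain
positive.

If (\ref{gains}) is nonpositive for all $x$, then $w_k=2^kz(2^{-k})$ is a
bounded solution of (\ref{inf}). Conversely, take a solution with entries
in $[-\frac13,\frac13]$. Put $z(0)=0$ and $z(2^{-k})=2^{-k}w_k$, and
interpolate linearly. The slopes are $2w_{k-1}-w_k$, so each coordinate is
1-Lipschitz. The expressions (\ref{gains}) are nonpositive at the points
$2^{-k}$ and affine between consecutive ones, so they are nonpositive
everywhere.

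Thus always checking is optimal exactly when the machine does not halt.
\end{proof}

\section{Summary}

We have determined the complexity of continuous poker with independent
uniform hands, one sealed bid and an arbitrary table of stakes. Its
equilibria are FP processes in a game of identical interests, with the
hand playing the role of time. This leads to an exact solution by one
convex quadratic program. The cost depends sharply on the accuracy that is
required. A fixed accuracy relative to the largest stake takes polynomial
time, a prescribed number of digits is PSPACE-complete, and an exact
solution is EXPTIME-complete. When hands have suits and a community card
can rerank them, no algorithm decides in general whether the option to bet
is worth anything.

These are worst-case results. Our tables have large entries, and our
rankings are not those of any game that people play. The lower bounds do
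not cover ordinary betting rules with a fixed ranking, such as the
benchmark of \cite{S}, and they do not prevent iterative algorithms from
finding strategies of low exploitability. They do show that a strategy of
low exploitability and an exactly optimal one can differ enormously in
what they cost to find, even when each player holds one number and makes
one decision.

\end{document}
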